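# SAM Solves Its Min-Max Problem: Optimal Accuracy at a Constant Radius, and the Effect of Adaptive Learning Rate and Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware minimization (SAM) is meant to minimize the worst loss in a ball of radius ρ. Existing convergence rates for SAM and AdaSAM concern the ordinary loss, and cannot distinguish flat minima from sharp ones. We prove that large-batch SAM, with a constant radius, a constant learning rate and a tiny added noise, solves the min-max problem itself in $O(\rho^{-3})$ iterations. The dimension enters only through logarithms. For convex losses with Lipschitz Hessian and nonvanishing sharpness, SAM reaches the global optimum, at a slightly enlarged radius, up to $\tilde O(\rho^3)$. No algorithm with subexponentially many queries achieves $o(\rho^3)$. For nonconvex Łojasiewicz losses, whose minimizers may form a singular set, SAM comes close to an approximate stationary point of the min-max objective. In contrast, for every positive momentum parameter, AdaSAM can be trapped at error $\Omega(\rho^2)$ on a convex loss.

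## I. Introduction

Sharpness-aware minimization [1] replaces a training loss $f$ by

$$F_\rho(x)=\max_{\|\delta\|\le\rho}f(x+\delta).\tag{1}$$

The algorithm guesses the maximizer with one normalized gradient step and then descends along the gradient at that guess. In practice it is often combined with an adaptive learning rate and momentum. Sun et al. [2] call this combination AdaSAM and prove an $O(1/\sqrt{bT})$ bound on $\|\nabla f\|^2$ after $T$ steps with batch size $b$.

Such a bound leaves the purpose of SAM unaddressed. It lets ρ vanish as $T$ grows, and it holds equally for $\rho=0$. Moreover, every minimizer of a smooth $f$, however sharp, minimizes $F_\rho$ up to $O(\rho^2)$. A guarantee says something about flatness only if its error is $o(\rho^2)$. At that scale the usual justification of SAM fails: near a minimum, the linear term of $f(x+\delta)$ no longer dominates the quadratic term.

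In this paper we show that SAM nevertheless solves (1). The analysis has three parts. The iterates settle into a period-two oscillation. That oscillation computes a nearly worst perturbation. Its center then follows an approximate subgradient method.

Our contributions are as follows.

- We give a finite-time guarantee for mini-batch SAM on the objective (1), with error $\tilde O(\rho^3)$ (Theorem 1). It needs no manifold of minimizers and no gap anywhere in the Hessian spectrum. To our knowledge, it is the first such guarantee.
- We prove that $\rho^3$ is the best accuracy attainable on the convex class with subexponentially many queries (Theorem 2).
- We show that every positive momentum parameter can destroy the guarantee (Theorem 3). An adaptive learning rate preserves it, in the adaptive metric, if the ascent step uses that metric too (Corollary 2).

## II. Preliminary and Related Work

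### A. Problem Setup

Let $f=\mathbb E_i f_i$ on $\mathbb R^d$ attain its minimum, normalized to be $0$. The *sharpness* $\lambda(x)$ is the largest eigenvalue of $\nabla^2f(x)$. We measure optimality by

$$\mathrm{Gap}_{r,\kappa}(x)=F_r(x)-\inf_z\{F_r(z)+\kappa\|z-x\|^2\}.$$

For $\kappa=0$ this is global suboptimality. A smaller κ gives a stronger requirement.

*Notations.* Norms are Euclidean or operator norms, and $0/\|0\|=0$. The added noise has radius σ, and $\ell=\log(d/\sigma)$. The letters $C,c$ denote positive constants that depend only on the learning rate and the constants in the assumptions. They do not depend on $d,\rho,\sigma$. We write $X\lesssim Y$ for $X\le C\ell^CY$, and $\tilde O(Y)$ for a term of norm $\lesssim Y$.

### B. Related Work

*Sharpness-aware minimization.* Stationarity of $f$ is known for shrinking or unnormalized perturbations [2], [3]. A constant radius leaves a gradient floor of order ρ in general [4], [5].

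The closest works are [6] and [7]. Bartlett, Long and Bousquet [6] prove oscillation along the top eigenvector for quadratics, and compute the resulting one-step drift for other losses. Wen, Ma and Li [7] prove that full-batch SAM tracks the gradient flow of λ as the radius and learning rate tend to zero. They assume a smooth manifold of minimizers, a Hessian of maximal rank on it, and a simple top eigenvalue. Their constants depend on the dimension. They also show that batch size one targets the Hessian trace instead.

Other flatness-seeking methods are analyzed near nondegenerate minima in [8]–[10], and normalized gradient descent is also studied in [11]. Damian, Ma and Lee [12] prove stationarity of a regularized loss for label-noise SGD under a Łojasiewicz condition, which is a precedent for our type of statement.

Our proof adapts three known tools: the quadratic-case potential of [6], the two-trajectory coupling of Jin et al. [13], and the Moreau envelope argument of Davis and Drusvyatskiy [14].

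*Adaptive optimizer.* AdaSAM uses the running maximum of AMSGrad [15]. It preconditions the descent step but not the ascent step.

*Momentum acceleration.* The heavy-ball method can cycle on convex functions [16], [17]. The cycle in Theorem 3 is created by the normalization in SAM, and persists at arbitrarily small learning rates.

## III. Methodology

### A. AdaSAM Algorithm

Algorithm 1 is the method of [2], with a noise term $\xi_t$ added.

> **Algorithm 1.** Input $x_0,\gamma,\rho,\beta_1,\beta_2,\epsilon,\sigma$. Set $m_{-1}=v_{-1}=0$ and $\hat v_{-1}=\epsilon^2$. For $t=0,1,\dots$:
> 1. Let $\hat f_t$ be the average of $b$ independently sampled losses.
> 2. Set $s_t=\nabla\hat f_t(x_t)$, $u_t=s_t/\|s_t\|$ and $g_t=\nabla\hat f_t(x_t+\rho u_t)$.
> 3. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$.
> 4. Set $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $\hat v_t=\max(\hat v_{t-1},v_t)$, coordinatewise.
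> 5. Set $x_{t+1}=x_t-\gamma m_t/\sqrt{\hat v_t}+\xi_t$, with $\xi_t$ independent and uniform in the ball of radius σ.

The choice $\beta_1=0$, $\beta_2=1$ is **SAM**, with learning rate $\eta=\gamma/\epsilon$.

### B. Convergence Analysis

**Assumption 1 (Smoothness and bounded noise).** For every $i$, $\|\nabla^2f_i\|\le L$, $\nabla^2f_i$ is $M$-Lipschitz, and $\|\nabla f_i-\nabla f\|\le G$.

**Assumption 2 (Landscape).** For some $f_{\max}>0$, the set $\mathcal S=\{f\le f_{\max}\}$ contains $x_0$, and

$$\|\nabla f\|\ge\mu f^\theta\quad\text{on }\mathcal S,\tag{2}$$

with $\mu>0$ and $\theta\in[\frac12,1]$. In addition, one of the following holds.

- **(C)** $f$ is convex and $\mathcal S$ has diameter at most $D$.
- **(N)** $\nabla^3f$ is $M$-Lipschitz and $\theta<1$. In this case put $\omega=\min\{\frac13,\frac1\theta-1\}$.

**Assumption 3 (Nonvanishing sharpness).** $\lambda(x)\ge\mu$ whenever $f(x)\le\mu$.

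**Remark 1.** In case (C), inequality (2) is automatic with $\theta=1$ and $\mu\le1/D$.

Case (N) is modeled on the Łojasiewicz theorem [18]: a nonnegative real-analytic function satisfies (2), with some $\theta<1$, near each compact set of its zeros. The global bounds can be arranged by adding $(\|x\|^2-R^2)_+^6$ to each loss and smoothly cutting off to a positive constant farther out. So, for runs that start at small loss and stay in a fixed ball, (N) covers networks with analytic activations, including singular minima. For square loss, a trainable output bias gives Assumption 3.

Some condition excluding saddles is needed, because they can attract SAM [19].

SAM evaluates its descent gradients on alternating sides of a valley. Their distance from the center includes the oscillation amplitude, which gives the *effective radius*

$$r(x)=\frac{\rho}{1-\eta\lambda(x)/2}.$$

**Theorem 1.** *Let Assumptions 1–3 hold and fix $\eta\le1/L$. For a sufficiently large constant $C$, suppose $0<\sigma\le\rho^3$ and $\rho\le1/(C\ell^C)$. Run SAM with exact gradients or with $b\ge C\ell\rho^{-4}$. Let $T=\lceil\rho^{-3}\rceil$, draw $t$ uniformly from $\{T,\dots,2T-1\}$, and output $\bar x_t=(x_t+x_{t+1})/2$.*

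*(a) The ascent step solves the inner problem:*
$$\mathbb E[F_\rho(x_t)-f(x_t+\rho u_t)]\lesssim\rho^3.$$

*(b) In case (C), for a deterministic $\bar\rho\in[\rho,\rho/(1-\eta L/2)]$,*
$$\mathbb EF_{\bar\rho}(\bar x_t)-\min F_{\bar\rho}\lesssim\rho^3.$$

*(c) In case (N), for a deterministic κ with $\rho^{1+\omega}\le\kappa\lesssim\rho^{1+\omega}$,*
$$\mathbb E\,\mathrm{Gap}_{r(\bar x_t),\kappa}(\bar x_t)\lesssim\rho^3.$$

*(d) If $\theta\le2/3$, as under the Polyak–Łojasiewicz condition, then (b) and (c) also hold at the nominal radius ρ.*

To interpret (c), take a minimizer of $f$ from which λ decreases at unit rate along a curve of minimizers. Moving a distance of order $\rho^2/\kappa$ shows that its gap is at least of order $\rho^4/\kappa\gg\rho^3$. Thus (c) excludes such points with high probability.

**Corollary 1 (Stationarity).** *In case (N) there is a random point $\hat z$ with*

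$$\mathbb E\|\hat z-\bar x_t\|^2\lesssim\rho^{2-\omega},\qquad \mathbb E\,\mathrm{dist}\big(0,\partial F_{r(\bar x_t)}(\hat z)\big)^2\lesssim\rho^{4+\omega},$$

*where ∂ is the Clarke subdifferential.*

**Theorem 2 (Lower bound).** *There is an absolute $c>0$ with the following property. Let $\rho\le c$. Consider a randomized algorithm that queries $f$ and its derivatives at no more than $e^{d/4}/4$ points and outputs $\hat x$. There is an $f$ with $\frac12I\preceq\nabla^2f\preceq2I$ and 1-Lipschitz Hessian such that, with probability at least $1/4$,*

$$F_r(\hat x)-\min F_r\ge c\rho^3\quad\text{for all }r\in[\rho,2\rho].$$

**Remark 2.** Take $d$ and $1/\sigma$ polynomial in $1/\rho$. On the convex class, SAM then attains accuracy $\tilde O(\rho^3)$ with polynomially many gradients, while accuracy $c\rho^3$ requires exponentially many. We do not claim optimality of $T$, $b$ or ω, or a lower bound for class (N).

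### C. Proof Sketch

1. Whatever the ascent directions are, the iterates eventually stay within $\tilde O(\rho)$ of points with loss $\tilde O(\rho^{2/\theta})$. There, nonnegativity makes $f$ almost convex (Lemmas 1 and 2). This replaces the projection onto a manifold used in earlier work.
2. We attach an auxiliary gradient descent sequence to the iterates. A joint potential shows that consecutive gradients nearly cancel (Lemmas 4 and 5).
3. If $u_t$ misses the top curvature by τ, nearby trajectories separate at a rate of order τ. The noise makes this unlikely when $\tau\gg\rho$ (Lemmas 3 and 6).
4. Two consecutive SAM gradients average to an approximate subgradient (Lemma 7). We sum the resulting inequality.

## IV. Ablation Study

We examine the other two ingredients of AdaSAM analytically, using exact gradients.

**Theorem 3 (Momentum).** *Fix $\beta_1\in(0,1)$, $\beta_2\in[0,1]$ and $\epsilon>0$. There are $c>0$ and a convex $f$ on $\mathbb R^3$, satisfying Assumptions 1–3 with $\theta=2/3$, with the following property. For all sufficiently small γ and ρ, there is a nonempty open set of initial points from which Algorithm 1, with any sufficiently small $\sigma\ge0$, satisfies*

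$$F_r(x)-\min F_r\ge c\rho^2$$

*for $x\in\{x_t,\bar x_t\}$, all large $t$, and all $r\in[\rho,2\rho]$.*

On the same loss, SAM without momentum has error $\tilde O(\rho^3)$.

**Corollary 2 (Adaptive learning rate).** *Take $\beta_1=0$ and $\mathsf D_t=\mathrm{diag}(\epsilon/\sqrt{\hat v_{t-1}})$. Use the perturbation $\rho\mathsf D_ts_t/\|\mathsf D_t^{1/2}s_t\|$ and the update $x_{t+1}=x_t-\eta\mathsf D_tg_t+\mathsf D_t^{1/2}\xi_t$. Under the hypotheses of Theorem 1, with constants also depending on ε, $\mathsf D_t$ equals a fixed $\mathsf D$ after $C$ steps. From then on Theorem 1 applies to $f(\mathsf D^{1/2}\,\cdot)$.*

*Proof.* Smoothness gives $f(x_{t+1})\le f(x_t)-\frac\eta2\|\mathsf D_t^{1/2}s_t\|^2+C\rho^2$. By (2) and induction, $x_t\in\mathcal S$, the gradients are bounded, and $cI\preceq\mathsf D_t\preceq I$. After $C$ steps the loss stays so small that $\|g_t\|\le\epsilon$. Then $v_t\le\max(v_{t-1},\epsilon^2)\le\hat v_{t-1}$, so $\mathsf D_t$ is constant. In the coordinates $\mathsf D^{-1/2}x$ the method is SAM, and the assumptions hold with comparable constants. ∎

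## V. Conclusion

Large-batch SAM solves the min-max problem that motivated it. On convex losses its accuracy is optimal, up to logarithms, among algorithms with subexponentially many queries. Momentum can remove this property, a failure that stationarity bounds for $f$ do not detect. The smallest sufficient batch size remains open, as does the design of a momentum rule that preserves Theorem 1.

## References

[1] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[2] H. Sun et al. AdaSAM: Boosting sharpness-aware minimization with adaptive learning rate and momentum for training deep neural networks. arXiv:2303.00565.

[3] M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.

[4] D. Si, C. Yun. Practical sharpness-aware minimization cannot converge all the way to optima. NeurIPS, 2023.

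[5] S. Adly, B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692.

[6] P. Bartlett, P. Long, O. Bousquet. The dynamics of sharpness-aware minimization: Bouncing across ravines and drifting towards wide minima. JMLR, 2023.

[7] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.

[8] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.

[9] K. Ahn, A. Jadbabaie, S. Sra. How to escape sharp minima with random perturbations. ICML, 2024.

[10] F. Caporali, J. Altschuler, B. Hanin. A new algorithmic approach for finding flat minima: critically damped Polyak stepsizes. arXiv:2611.26475.

[11] C. Josz. Implicit regularization of normalized gradient descent. arXiv:2602.08177.

[12] A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

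[13] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[14] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[15] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[16] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[17] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[18] S. Łojasiewicz. Ensembles semi-analytiques. IHÉS, 1965.

[19] E. M. Compagnoni et al. An SDE for modeling SAM: Theory and insights. ICML, 2023.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## Appendix: Proof of the Main Results

We use $\|\nabla f\|^2\le2Lf$, which makes $\sqrt f$ Lipschitz, and the descent inequality

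$$f(x+p)\le f(x)-\tfrac\eta2\|\nabla f(x)\|^2+\tfrac1{2\eta}\|p+\eta\nabla f(x)\|^2.\tag{3}$$

The hypothesis on ρ makes each $\tilde O(\rho^c)$ term smaller than any of the finitely many inverse powers of ℓ used below.

**Removing inaccurate batches.** Call batch $t$ *accurate* if its gradient and Hessian at $x_t$ differ from those of $f$ by at most $\rho^2$ and ρ, respectively.

The matrix Hoeffding inequality [20] says that an average of $b$ independent, centered, symmetric $d\times d$ matrices of norm at most $K$ has norm above $s$ with probability at most $2de^{-bs^2/(8K^2)}$. It also applies to vectors, by symmetric dilation. So, given $x_t$, the batch is inaccurate with probability at most $\rho^{12}$.

We analyze the process that replaces each inaccurate $\hat f_t$ by $f$. It agrees with SAM for $4T$ steps, except with probability $O(\rho^9)$. By (3), SAM always has $f(x_t)\le CT$ during these steps, so the exceptional event contributes $O(\rho^6)$ to the expectations in Theorem 1. From now on, surely,

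$$\|\nabla^2\hat f_t(x)-\nabla^2f(x)\|\le C(\rho+\|x-x_t\|),\qquad\|\nabla\hat f_t(x)-\nabla f(x)\|\le C(\rho+\|x-x_t\|)^2.\tag{4}$$

**Error measures.** Put $a_t=s_t/\rho$, $n_t=\|a_t\|$, $A_t=a_t+a_{t+1}$ and $U_t=u_t+u_{t+1}$. With $n_*=c\ell^{-2}$ from Lemma 4, define

$$\varepsilon_t=\rho+\|A_t\|+\|U_t\|+\mathbf 1\{n_t<n_*/2\},\qquad\tau_t=\lambda(x_t)-u_t^\top\nabla^2f(x_t)u_t,$$

and $\mathcal E_t=\rho\varepsilon_t^2+\rho^2\tau_t$. Note that $\rho^3\le\rho^2\varepsilon_t\le\mathcal E_t$ for $t\ge T$. Let $\bar{\mathbb E}$ denote expectation together with the average over $T\le t<2T$. Lemmas 5 and 6 give

$$\bar{\mathbb E}\,\mathcal E_t\lesssim\rho^3.\tag{5}$$

**The center.** Define

$$u_t^\circ=\frac{\nabla f(x_t)}{\|\nabla f(x_t)\|},\quad y_t=x_t+\rho u_t^\circ,\quad g_t^\circ=\nabla f(y_t),\quad c_t=x_t-\tfrac\eta2g_t^\circ,\quad\bar g_t=\tfrac12(g^\circ_t+g^\circ_{t+1}).$$

The center $c_t$ is a function of $x_t$ alone.

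### A. Proof of Theorem 1 and Corollary 1

Let $\Phi_r=f+\frac{r^2}2\lambda$. For $r\le2\rho$, Taylor's theorem gives

$$\Phi_r(x)-C\rho^3\le F_r(x)\le\Phi_r(x)+r\|\nabla f(x)\|+C\rho^3.\tag{6}$$

The lower bound holds everywhere, by perturbing along a suitably signed top eigenvector. The upper bound holds where $\lambda\ge0$. With Lemma 7(i),

$$F_r(\bar x_t)\le\Phi_r(c_t)+\tilde O(\mathcal E_t).\tag{7}$$

**(a)** We have $\langle\nabla f(x_t),u_t\rangle\ge\|\nabla f(x_t)\|-2\rho^2$. Expanding $f(x_t+\rho u_t)$ and using (6), the inner error is at most $\rho^2\tau_t/2+C\rho^3$. Apply (5).

**(b)** Define $\bar\rho^2=\bar{\mathbb E}\,r(c_t)^2$. Fix $z$ with $f(z)\le2L\rho^2$; every minimizer of $F_r$ with $r\le2\rho$ qualifies. Then $\|c_t-z\|\le D$. Expand $\|c_{t+1}-z\|^2$, apply Lemma 7(i) and (ii), and sum:

$$\bar{\mathbb E}\langle\bar g_t,c_t-z\rangle\lesssim1/T+\rho^3\lesssim\rho^3.$$

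Since $r(c_t)^2$ is an increasing function of $\lambda(c_t)$, these two variables have nonnegative covariance. Lemma 7(iii) therefore gives

$$\bar{\mathbb E}\,\Phi_{\bar\rho}(c_t)\le\bar{\mathbb E}\,\Phi_{r(c_t)}(c_t)\le\Phi_{\bar\rho}(z)+\tilde O(\rho^3).\tag{8}$$

Now use (6) and (7).

**(c)** Let $\psi(\lambda)=\lambda/(1-\eta\lambda/2)$. It is smooth and convex on $[-L,L]$, and $\rho^2\psi'(\lambda(x))=r(x)^2$. Choose $1\le P\lesssim1$ with $\kappa_t\le P(\rho^{1+\omega}+\rho\sqrt{\varepsilon_t})$ in Lemma 7. Set

$$k=2P\rho^{1+\omega},\qquad R=f+\tfrac{\rho^2}2\psi(\lambda),\qquad\Psi(x)=\min_z\{R(z)+k\|z-x\|^2\}.$$

Let $z_t$ be a measurably chosen minimizer for $x=c_t$, and let $G_t=R(c_t)-\Psi(c_t)\ge0$.

The function $R-f$ is bounded by $C\rho^2$ and is $C\rho^2$-Lipschitz. Hence $f(z_t)\lesssim\rho^2$ and $k\|c_t-z_t\|^2\le f(c_t)+C\rho^2\|c_t-z_t\|$. By Lemma 7(iii) and $\omega\le1/3$,

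$$\|c_t-z_t\|^2\lesssim\rho^{1+\omega}+\rho^{1-\omega}\varepsilon_t\lesssim1.$$

If $\kappa_t>k$, then $\varepsilon_t>\rho^{2\omega}$, so

$$\kappa_t\|c_t-z_t\|^2\lesssim\rho^{2-\omega}\varepsilon_t^{3/2}\le\rho^{2-2\omega}\varepsilon_t^2\le\mathcal E_t.$$

Whether or not $\kappa_t>k$, Lemma 7(iii) and the convexity of ψ thus yield

$$\langle\bar g_t,c_t-z_t\rangle\ge R(c_t)-R(z_t)-k\|c_t-z_t\|^2-\tilde O(\mathcal E_t)=G_t-\tilde O(\mathcal E_t).$$

Also,

$$\Psi(c_{t+1})\le\Psi(c_t)+2k\langle c_{t+1}-c_t,c_t-z_t\rangle+k\|c_{t+1}-c_t\|^2.$$

Take expectations using Lemma 7(i) and (ii), and sum. Since $|\Psi(c_t)|\lesssim\rho^2$, we obtain $\bar{\mathbb E}G_t\lesssim\rho^2/(kT)+\rho^3\lesssim\rho^3$.

Because $\psi''$ is bounded and λ is Lipschitz, every $z$ satisfies

$$\Phi_{r(c_t)}(c_t)-\Phi_{r(c_t)}(z)\le R(c_t)-R(z)+C\rho^2\|z-c_t\|^2\le G_t+2k\|z-c_t\|^2.\tag{9}$$

Finally, $r(\bar x_t)^2=r(c_t)^2+\tilde O(\rho^3)$ and $\|z-c_t\|^2\le2\|z-\bar x_t\|^2+\tilde O(\mathcal E_t)$. So (6) and (7) prove (c) with $\kappa=4k$.

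**(d)** For $r\ge\rho$ we have $\Phi_\rho-f\le(\rho/r)^2\Phi_r\le\Phi_\rho$. Thus (8) and (9) hold at radius ρ with the additional error $f(c_t)$. By (2), Lemma 7(i), Lemma 5 and Jensen's inequality,

$$\bar{\mathbb E}f(c_t)\lesssim\bar{\mathbb E}(\rho\varepsilon_t)^{1/\theta}\lesssim\rho^{2/\theta}\le\rho^3.$$

**Corollary 1.** Let $r=r(\bar x_t)$, and let $\hat z$ minimize $F_r+2\kappa\|\cdot-\bar x_t\|^2$. Comparing with the value at $\bar x_t$ gives $\kappa\|\hat z-\bar x_t\|^2\le\mathrm{Gap}_{r,\kappa}(\bar x_t)$. Optimality gives $4\kappa(\bar x_t-\hat z)\in\partial F_r(\hat z)$. Apply (c). ∎

### B. Proof of Theorem 2

We use the standard device of hiding a bump in a random direction. Fix smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ such that:

- $\chi_1=1$ on $[\frac34,3]$, and $\chi_1=0$ outside $[\frac12,4]$;
- $\chi_2=1$ on $[0,\frac1{16}]$, and $\chi_2=0$ on $[\frac14,\infty)$.

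For a unit vector $v$, let $x^\perp=x-\langle x,v\rangle v$ and

$$f_v(x)=\tfrac12\|x\|^2+a\rho^3\chi_1(\langle x,v\rangle/\rho)\,\chi_2(\|x^\perp\|^2/\rho^2).$$

A small absolute constant $a>0$ gives the required derivative bounds.

On the support of the bump, $x\ne0$ and $\langle x,v\rangle\ge\|x\|/\sqrt2$. For fixed $x$ and uniform $v$, this has probability at most $e^{-d/4}$, by the spherical cap bound. Run the algorithm on $\frac12\|x\|^2$, independently of $v$. With probability at least $1/4$, no query meets the support and $\langle\hat x,v\rangle\ge0$. On this event, the run on $f_v$ is identical. Fix a $v$ for which the event has probability at least $1/4$.

On the event, $F_r(\hat x)\ge r^2/2+a\rho^3$. If $\|\hat x\|\ge a\rho^2$, this follows from the quadratic part. Otherwise, evaluate at $\hat x+rv$, where both cutoffs equal 1.

Now let $z=-a\rho^2v/4$ and $\|\delta\|\le r$. The quadratic part at $z+\delta$ is at most $r^2/2-\frac a4\rho^2\langle v,\delta\rangle+a^2\rho^4$. We always have $\langle v,\delta\rangle\ge-2\rho$, and $\langle v,\delta\rangle\ge\rho/2$ if $z+\delta$ is in the support. Hence $F_r(z)\le r^2/2+\frac78a\rho^3+a^2\rho^4$, which proves the claim. ∎

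### C. Proof of Theorem 3

**The loss.** Write $\beta=\beta_1$ and $a=\sqrt{(1+\beta)/(1+\beta^2)}>1$. For $x=(p,q,w)$ put

$$f_{\rm loc}(x)=\frac{ap^2}{2(1+w)}+\frac{q^2}{2(1-w^2)}.$$

This is convex for $|w|<1$, since each term is a square divided by a positive concave function.

Let $f=\chi f_{\rm loc}+C\varphi(\|x\|)$. Here χ is a smooth cutoff, equal to 1 for $\|x\|\le\frac14$ and to 0 for $\|x\|\ge\frac12$. The function φ satisfies $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=\min\{(s-\frac18)_+,1\}$.

For large $C$, $f$ is convex with a bounded Lipschitz Hessian. Its zero set is $Z=\{(0,0,w):|w|\le\frac18\}$, and $\lambda\ge1$ near $Z$. On bounded sets $f\ge c\,\mathrm{dist}(\cdot,Z)^3$, while convexity gives $f\le\|\nabla f\|\,\mathrm{dist}(\cdot,Z)$. Hence (2) holds with $\theta=2/3$.

**A period-four orbit.** First take $\sigma=0$. All gradients below are $O(\rho)$, so $\hat v_t\equiv\epsilon^2$. With $h=(1-\beta)\gamma/\epsilon$,

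$$x_{t+1}=x_t+\beta(x_t-x_{t-1})-hg_t,\qquad x_{-1}=x_0.$$

Put $P=1+\beta-h$ and $Q=1-\beta$. The $q$-axis is invariant, and on it $q_{t+1}=Pq_t-\beta q_{t-1}-h\rho\,\mathrm{sign}(q_t)$. Substitution verifies the orbit $(A,B,-A,-B)$, where

$$A=\frac{h\rho(P+Q)}{P^2+Q^2},\qquad B=\frac{h\rho(P-Q)}{P^2+Q^2}.$$

As $h\to0$, we have $A/(h\rho)\to1/(1+\beta^2)$ and $B/A\to\beta$.

**Stability.** Along the orbit, the linearization splits into three recursions $X_{t+1}=k_tX_t-\beta X_{t-1}$. For the coordinates $p$, $q$ and $w$, the coefficient $k_t$ is, respectively,

$$1+\beta-ha-\frac{h\rho a^2}{|q_t|},\qquad P,\qquad1+\beta-h(|q_t|+\rho)^2(1+\rho|q_t|).$$

Each alternates between two values $k_A,k_B$. The two-step matrix has determinant $\beta^2$ and trace $k_Ak_B-2\beta$. Its spectral radius is therefore below 1 exactly when

$$-(1-\beta)^2<k_Ak_B<(1+\beta)^2.$$

For $q$ and $w$ this holds because $0<k_t<1+\beta$. For $p$, our choice of $a$ gives $k_A\to0$ with $k_B$ bounded. So the orbit is exponentially attracting for small $h$.

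**Reaching the orbit.** Start on the axis with $q_{-1}=q_0=B/2$. Compare with the orbit in the phase $(A,B)$ at times $(-1,0)$. While the deviation has absolute value below $B$, the signs agree. The deviation then equals $C_1\mu_1^t-C_2\mu_2^t$, where $0<\mu_2<\mu_1<1$ are the roots of $X^2-PX+\beta$.

As $h\to0$, the roots tend to β and 1, and the initial conditions give $C_1/B\to1/2$ and $C_2/B\to1$. Also $C_1-C_2=-B/2$. So for all $t\ge0$ the deviation lies in $[-B/2,C_1]\subset(-B,B)$, and it tends to zero.

By continuity and exponential stability, nearby initial points also converge to the orbit. With sufficiently small noise, they eventually stay as close to it as desired.

**The error.** At any point of the $q$-axis with $|q|\le A$, perturbing $p$ gives $F_r\ge ar^2/2$. For a small fixed $w>0$ we have $\lambda(0,0,w)<a$, so (6) gives $\min F_r\le(a-c)r^2/2$. ∎

### D. Technical Lemmas

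The first lemma is in the spirit of Glaeser's inequality for nonnegative functions.

**Lemma 1.** *For all $x,z$,*

$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle-C\sqrt{f(x)}\,\|z-x\|^2.$$

*In particular, $\nabla^2f(x)\succeq-C\sqrt{f(x)}\,I$.*

*Proof.* This is immediate in case (C), or if $f(x)=0$. Otherwise, restrict $f$ to a line through $x$, divide by $f(x)$, and measure length in units of $(f(x)/M)^{1/4}$. We obtain $\phi\ge0$ with $\phi(0)=1$ and $\phi'''$ 1-Lipschitz.

Write $\phi(s)=1+as+s^2\chi(s)$, reflecting so that $a\ge0$. It suffices to show $\chi\ge-3/2$. Nonnegativity gives $\chi(s)\ge-a/s-1/s^2$, so $\chi\ge-5/4$ for $|s|\ge\max(a,2)$.

Since $\chi(s)=\int_0^1(1-y)\phi''(ys)\,dy$, its derivative is $\frac1{12}$-Lipschitz. Thus on an interval $[p,q]$, χ is at least its linear interpolant minus $(s-p)(q-s)/24$. Using $[-2,2]$ settles the case $a\le2$.

If $a>2$, then $\chi\ge0$ for $s\le-2/a$, and $\chi(-2/a)\ge a^2/4$. On $[-2/a,a]$, let $y$ be the interpolation weight of the left endpoint. Then $\chi\ge ya^2/4-5/4-y(a+2/a)^2/24\ge-5/4$. ∎

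**Lemma 2 (Confinement).** *There is $T_0\le C\rho^{-2}$ such that, surely, for each $t\ge T_0$ some $w$ satisfies $\|x_t-w\|\lesssim\rho$ and $f(w)\lesssim\rho^{2/\theta}$.*

*Proof.* Let $B_*=8\rho\log(1/\rho)$. We choose constants $c$, Γ and $B_0$ in this order, with $c$ and $B_0$ small, and with $\Gamma=1$ in case (N). Call $(w,B)$ *valid* at time $t$ if

$$B_*\le B\le B_0,\qquad\|x_t-w\|\le B,\qquad f(w)\le\Gamma B^2.$$

By (2)–(4), the loss decreases by a constant per step until it is below $B_0^2$. So $(x_t,B_0)$ is valid at some $t\le C$.

*One phase.* Let $(w,B)$ be valid at time $t$. Let $Q$ be the quadratic Taylor model at $x_t$, with the Hessian replaced by its positive part $\hat H$. By Lemma 1, this replacement has norm at most $CB$ in case (N). It changes nothing in case (C). Within distance $6B$ of $x_t$,

$$\|\nabla f-\nabla Q\|\le CB^2,\qquad|f-Q|\le CB^3,$$

with $C$ independent of Γ.

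Let $p_0=x_t$, $p_{j+1}=p_j-\eta\nabla Q(p_j)$ and $N=\lfloor c/B\rfloor$. Let $J$ be the first $j\le N$ with $\|p_j-x_t\|\ge3B$, which we call an *exit*. If there is none, let $J=N$.

While $j<J$ and $\delta_j=x_{t+j}-p_j$ has norm at most $B$,

$$\delta_{j+1}=(I-\eta\hat H)\delta_j-\rho\eta\hat Hu_{t+j}+O(B^2).$$

Since $\|(I-\eta\hat H)^j\eta\hat H\|\le1/(j+1)$, induction gives

$$\|\delta_j\|\le\rho(1+\log N)+CNB^2\le B/2\qquad(j\le J).$$

*With an exit.* The values $Q(p_j)$ decrease, and convexity gives

$$Q(p_{j+1})-Q(w)\le\tfrac1{2\eta}\big(\|p_j-w\|^2-\|p_{j+1}-w\|^2\big).$$

As $\|p_J-w\|\ge2B$, summing gives $Q(p_J)\le Q(w)-3B^2/(2\eta J)$.

Step lengths are nonincreasing, so $\|p_J-x_t\|\le6B$ if $J\ge2$. If $J=1$, this distance is at most $C\sqrt\Gamma B$. In either case, for small $c$ and $B_0$, the Taylor errors total at most $B^2/(2\eta J)$. Thus

$$f(p_J)\le f(w)-\frac{B^2}{\eta J}\le f(w)-\frac{JB^4}{\eta c^2},$$

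and $(p_J,B)$ is valid at time $t+J$.

*Without an exit.* In each eigendirection of $\hat H$, the steps have constant sign and nonincreasing length. So $\|\nabla Q(p_N)\|\le3B/(\eta N)$. Since $p_N\in\mathcal S$, (2) gives $f(p_N)\le C_1B^{2/\theta}$, with $C_1$ independent of Γ and $B_0$.

This is at most $\Gamma B^2/4$: take Γ large in case (C), or $B_0$ small in case (N). Hence $(p_N,\max\{B/2,B_*\})$ is valid at time $t+N$.

*Counting steps.* At level $B$, exit phases last at most $C/B^2$ steps in total before a phase without exit occurs. So a phase without exit at level $B_*$ ends by time $C/B_*^2$. All later points $w$ have $f(w)\le C_1B_*^{2/\theta}$, and the iterates stay within $5B_*$ of the current $w$. ∎

Consequently, at all points within $\tilde O(\rho)$ of $x_t$, for $t\ge T_0$,

$$f\lesssim\rho^2,\qquad\|\nabla f\|\lesssim\rho,\qquad\nabla^2f\succeq-\tilde O(\rho)I,\qquad\lambda\ge\mu.\tag{10}$$

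In particular, $\|x_{t+1}-x_t\|\lesssim\rho$ and $n_t,\varepsilon_t\lesssim1$. Below we always take $t\ge T>T_0$.

**The coupling.** Fix $t$, and condition on all samples and all noises except $\xi_{t-1}$. Then $x_t=x^\sharp+\xi_{t-1}$ with $x^\sharp$ fixed. Let $H=\nabla^2f(x^\sharp)$, with top eigenvalue $\lambda=\|H\|$ and a corresponding unit eigenvector $e$. Call two runs *coupled* if their values of $\xi_{t-1}$ differ by a multiple of $e$.

**Lemma 3.** *Suppose any two coupled runs in an event have $\|x_t-x_t'\|\le2^{-3\ell}$. Then the event has probability at most $\rho^2$.*

*Proof.* The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d$. Integrating along $e$ bounds the conditional probability by $2^{-3\ell}\sqrt d/\sigma\le\rho^2$. ∎

For coupled runs, relabel time $t$ as $0$. Write $\Delta_k=(x_k-x_k')/\rho$ and $\delta a_k=a_k-a_k'$, and similarly $\delta u_k$ and $\delta n_k$. Suppose no batch is replaced and both runs stay within $\tilde O(\rho)$ of $x^\sharp$. Then (4) and the fundamental theorem of calculus give

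$$a_{k+1}=a_k-\eta H(a_k+Hu_k)+\tilde O(\rho),\tag{11}$$

$$\delta a_k=H\Delta_k+\tilde O(\rho\|\Delta_k\|),\qquad\Delta_{k+1}=\Delta_k-\eta H_k(\Delta_k+\delta u_k),\tag{12}$$

where $\|H_k-H\|\lesssim\rho$.

**Lemma 4 (No stalling).** *Let $K_0=\lceil3\ell\rceil$ and $n_*=c\ell^{-2}$, with $c$ small. With probability at least $1-2\rho^2$, some $k\in[t,t+K_0]$ has $n_k>n_*$.*

*Proof.* A replacement in this window has probability at most $\rho^2$. Consider two coupled runs with no replacement and with $n_k,n_k'\le n_*$ throughout. Taking the inner product of (11) with $u_k$ gives $\|Hu_k\|\le C\sqrt{n_*}$ for $k<K_0$. The same holds for $u_k'$.

Put $\bar n_k=(n_k+n_k')/2$. Inserting the identity $\bar n_k\delta u_k=\delta a_k-\frac12\delta n_k(u_k+u_k')$ in (12) gives

$$\bar n_k\Delta_{k+1}=-\eta H^2\Delta_k+O(\sqrt{n_*}\,\|\Delta_k\|).$$

So $Y_k=\Delta_k\prod_{j<k}\big(-\bar n_j/(\eta\lambda^2)\big)$ satisfies

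$$Y_{k+1}=(H/\lambda)^2Y_k+O(\sqrt{n_*}\,\|Y_k\|).$$

The matrix $(H/\lambda)^2$ has norm 1 and fixes $Y_0$. Since $K_0\sqrt{n_*}$ is small, $\|Y_{K_0}-Y_0\|\le\|Y_0\|/2$. Therefore

$$\rho\|\Delta_0\|\le2\rho\|\Delta_{K_0}\|\big(n_*/(\eta\mu^2)\big)^{K_0}\le2^{-K_0}.$$

Apply Lemma 3. ∎

**Lemma 5 (Period-two oscillation).** $\sum_{t=T}^{3T}\mathbb E\varepsilon_t^2\lesssim T\rho^2$.

*Proof.* We have $|n_{k+1}-n_k|\le\|A_k\|$ and $n_t\|U_t\|\le2\|A_t\|$. Put $\Sigma_t=\sum_{k=t}^{t+K_0-1}\|A_k\|$. On the event of Lemma 4, $n_t\ge n_*-\Sigma_t$, and hence $\varepsilon_t\le\rho+7\Sigma_t/n_*$. With sums over $[T,3T]$, it follows that

$$\sum\mathbb E\varepsilon_t^2\le C\ell^6\sum\mathbb E\|A_t\|^2+\tilde O(T\rho^2).\tag{13}$$

*An auxiliary sequence.* Let $\alpha=c\ell^{-6}$, with $c$ chosen at the end. In this proof, $\tilde O$ may depend on that choice, but $C$ does not. Set $o_T=x_T$ and

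$$o_{t+1}=o_t-\eta q_t+\alpha W_t,\qquad q_t=\nabla f(o_t),\quad w_t=x_t-o_t,\quad W_t=w_t+w_{t+1}.$$

Equivalently,

$$(1+\alpha)w_{t+1}=(1-\alpha)w_t-\eta(g_t-q_t)+\xi_t.$$

We have $g_t-q_t=\bar Hw_t+O(\rho)$, where $\bar H$ averages the Hessian between $o_t$ and $x_t$. If $\|w_t\|\le C\rho/\alpha$, then (10) gives $\|(1-\alpha)I-\eta\bar H\|\le1$. So $(1+\alpha)\|w_{t+1}\|\le\|w_t\|+C\rho$. By induction, $\|w_t\|\le C\rho/\alpha\lesssim\rho$ for all $t$.

*The potential.* Define

$$\mathcal P(w,u,H)=\tfrac1\eta\|w\|^2-\tfrac12w^\top Hw-\rho u^\top Hw,\qquad V_t=\mathcal P(w_t,u_t,\nabla^2f(o_t))+f(o_t)/\alpha.$$

Then $|V_t|\lesssim\rho^2$. For this step, put $H=\nabla^2f(o_t)$. From $g_t-q_t=H(w_t+\rho u_t)+\tilde O(\rho^2)$ and $\|w_{t+1}\|^2-\|w_t\|^2=\langle w_{t+1}-w_t,W_t\rangle$, we get

$$\mathcal P(w_{t+1},u_{t+1},H)-\mathcal P(w_t,u_t,H)=-\tfrac\alpha\eta\|W_t\|^2-\tfrac12W_t^\top HW_t-\rho U_t^\top Hw_{t+1}+\tilde O(\rho^2\|W_t\|).$$

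Replacing $H$ by $\nabla^2f(o_{t+1})$ costs $\tilde O(\rho^2)(\|q_t\|+\|W_t\|)$. By (3),

$$f(o_{t+1})-f(o_t)\le-\tfrac\eta2\|q_t\|^2+\tfrac{\alpha^2}{2\eta}\|W_t\|^2.$$

Taylor expansion at $o_t$ shows that $\|Hw_t-s_t\|$ and $\|Hw_{t+1}-s_{t+1}\|$ are both at most

$$J=2\|q_t\|+L\alpha\|W_t\|+\tilde O(\rho^2).$$

Since $U_t^\top s_{t+1}\ge0$, we have $-\rho U_t^\top Hw_{t+1}\le\rho\|U_t\|J$. Also $H\succeq H^2/L-\tilde O(\rho)I$ by (10), and $\rho\|A_t\|\le\|HW_t\|+2J$.

Put $\mathcal D=\frac\alpha{2\eta}\|W_t\|^2+\frac\eta{2\alpha}\|q_t\|^2$. Combining these bounds,

$$V_{t+1}-V_t\le-\mathcal D-\tfrac{\rho^2}{4L}\|A_t\|^2+\tfrac2LJ^2+\rho\|U_t\|J+\tilde O(\rho)\|W_t\|^2+\tilde O(\rho^2)(\|W_t\|+\|q_t\|).$$

Since $J^2\le C\alpha\mathcal D+\tilde O(\rho^4)$, Young's inequality gives

$$V_{t+1}-V_t\le-\tfrac{\rho^2}{4L}\|A_t\|^2+C\alpha\rho^2\|U_t\|^2+\tilde O(\rho^4).$$

Summing yields $\sum\|A_t\|^2\le C\alpha\sum\varepsilon_t^2+\tilde O(T\rho^2)$. Insert this in (13) and take $c$ small. ∎

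**Lemma 6 (Alignment).** $\bar{\mathbb E}\,\tau_t\lesssim\rho$.

*Proof.* Fix $\tau\in[\rho,2L]$ and $K=\lceil6\ell/(\eta\tau)\rceil$. Let $\zeta=1/(C\ell^C)$ be sufficiently small. Until the last paragraph, hidden factors do not depend on ζ.

Let $\mathcal B$ be the event that no batch in $[t,t+K+1]$ is replaced and

$$\tau_t\ge\tau,\qquad\varepsilon_t\le\zeta\tau,\qquad\sum_{k=0}^K\varepsilon_{t+k}^2\le\zeta^2\tau.$$

We show that $\Pr(\mathcal B)\le\rho^2$, using the coupling notation.

*One run in $\mathcal B$.* We have $\rho\le\zeta\tau$, and $\sum_{k\le K}\varepsilon_k\lesssim\zeta$ by Cauchy–Schwarz. In particular, $n_k\ge n_*/2$. Since

$$g_k+g_{k+1}=\rho A_k+\rho\nabla^2f(x_k)U_k+\tilde O(\rho^2),$$

we have

$$\|x_{k+2}-x_k\|\lesssim\rho\varepsilon_k.\tag{14}$$

So the run stays within $\tilde O(\rho)$ of $x^\sharp$, and (11) and (12) apply.

Let $\Lambda_k>0$ solve $\eta\Lambda_k(\Lambda_k+n_k)=2n_k$. On $n_k\ge n_*/2$, we have $\Lambda_k\gtrsim1$, and $\Lambda_k$ is an $\tilde O(1)$-Lipschitz function of $n_k$. Equation (11) becomes

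$$A_k=\eta(H+\Lambda_k+n_k)(\Lambda_k-H)u_k+\tilde O(\rho).$$

The first matrix factor is at least $\Lambda_kI$. Thus

$$\|(H-\Lambda_k)u_k\|\lesssim\varepsilon_k.\tag{15}$$

Because $U_k\perp u_{k+1}-u_k$,

$$u_{k+1}^\top Hu_{k+1}-u_k^\top Hu_k=\langle U_k,(H-\Lambda_k)(U_k-2u_k)\rangle=\tilde O(\varepsilon_k^2).$$

Hence $\lambda-u_k^\top Hu_k\ge\tau/2$ throughout, and

$$\lambda-\Lambda_k\ge\tau/2-\tilde O(\varepsilon_k).\tag{16}$$

At $k=0$, (15) and (16) imply $|\langle e,u_0\rangle|\lesssim\zeta$.

Let $M_k=I-\eta H-\eta H^2/n_k$. Then $M_ke=-\phi_ke$, where

$$\phi_k=1+\frac\eta{n_k}(\lambda-\Lambda_k)(\lambda+\Lambda_k+n_k)\ge1+\eta\tau/2-\tilde O(\varepsilon_k).$$

By (10), the eigenvalues of $M_k$ lie in $[-\phi_k,1+\tilde O(\rho)]$. With $\Pi_k=\prod_{j<k}\phi_j$, we obtain

$$\|M_k\|/\phi_k\le1+\tilde O(\varepsilon_k),\qquad\Pi_K\ge\tfrac12\,2^{3\ell}.\tag{17}$$

*Two coupled runs in $\mathcal B$.* Put $\bar\varepsilon_k=\varepsilon_k+\varepsilon_k'$. We have $\|\delta u_k\|\lesssim\|\Delta_k\|$, so $\|\Delta_1\|\lesssim\|\Delta_0\|\le2\rho^2$. Then (14) gives $\|\Delta_k\|\lesssim\zeta$ for all $k\le K$.

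Let $p_k=u_k+u_k'$ and

$$h_k=\langle p_k,\delta a_k\rangle=(1+\langle u_k,u_k'\rangle)\,\delta n_k.$$

Thus $|\delta n_k|\le|h_k|$. Since $\Delta_0$ is parallel to $e$, we also have $|h_0|\lesssim\zeta\|\Delta_0\|$.

Using $\delta u_k=(\delta a_k-\delta n_ku_k')/n_k$ in (12) gives

$$\Delta_{k+1}=M_k\Delta_k+\tilde O(\rho\|\Delta_k\|+|h_k|).\tag{18}$$

To control $h_k$, we use four facts:

- $p_{k+1}=-p_k+O(\bar\varepsilon_k)$;
- $\langle p_k,\delta u_k\rangle=0$;
- $(H-\Lambda_k)p_k=\tilde O(\bar\varepsilon_k+|h_k|)$, by (15) and the Lipschitz bound on Λ;
- $\delta a_{k+1}=(I-\eta H)\delta a_k-\eta H^2\delta u_k+\tilde O(\rho\|\Delta_k\|)$, by (12).

Together they give

$$h_{k+1}=-(1-\eta\Lambda_k)h_k+\tilde O\big((\bar\varepsilon_k+|h_k|)\|\Delta_k\|\big).\tag{19}$$

By (15), $1\lesssim\eta\Lambda_k\le3/2$.

Set $Y_k=(-1)^k\Delta_k/\Pi_k$ and $Y^*=\max_{k\le K}\|Y_k\|$. Since $\phi_k\ge1-\tilde O(\zeta)$ and $\|\Delta_k\|\lesssim\zeta$, (19) implies, for some $\nu\gtrsim1$,

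$$\frac{|h_{k+1}|}{\Pi_{k+1}}\le(1-\nu)\frac{|h_k|}{\Pi_k}+\tilde O(\bar\varepsilon_kY^*).$$

Therefore $\sum_{k\le K}|h_k|/\Pi_k\lesssim\zeta Y^*$.

Divide (18) by $\Pi_{k+1}$ and sum, first in norm and then along $e$. By (17),

$$Y^*\le\|Y_0\|+\tilde O(\zeta Y^*),\qquad|\langle e,Y_K\rangle|\ge\|Y_0\|-\tilde O(\zeta Y^*).$$

For small ζ this gives $\|Y_K\|\ge\|Y_0\|/2$. Hence $\rho\|\Delta_0\|\le2\rho\|\Delta_K\|/\Pi_K\le2^{-3\ell}$, and Lemma 3 gives $\Pr(\mathcal B)\le\rho^2$.

*Averaging.* Now fix ζ. Replacements in the window have probability at most $\rho^2$. By Markov's inequality,

$$\Pr(\tau_t\ge\tau)\le2\rho^2+\frac{\mathbb E\varepsilon_t^2}{\zeta^2\tau^2}+\frac{\sum_{k=0}^K\mathbb E\varepsilon_{t+k}^2}{\zeta^2\tau}.$$

Since $K\lesssim1/\tau$ and $K\le T$, Lemma 5 bounds the average of the right side over $t$ by $\tilde O(\rho^2/\tau^2)$. Integrate over $\tau\in[\rho,2L]$. ∎

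**Lemma 7 (Motion of the center).**

*(i) $\|c_t-\bar x_t\|+\|\nabla f(c_t)\|+\|c_{t+1}-c_t\|\lesssim\rho\varepsilon_t$.*

*(ii) $\big\|\mathbb E[c_{t+1}-c_t+\eta\bar g_t\mid x_t]\big\|\lesssim\rho\,\mathbb E[\varepsilon_t^2\mid x_t]$.*

*(iii) If $f(z)\lesssim\rho^2$, then*

$$\langle\bar g_t,c_t-z\rangle\ge\Phi_{r(c_t)}(c_t)-\Phi_{r(c_t)}(z)-\kappa_t\|c_t-z\|^2-\tilde O(\mathcal E_t).$$

*In case (C), $\kappa_t=0$. In case (N), $\kappa_t+\sqrt{f(c_t)}\lesssim\rho^{1+\omega}+\rho\sqrt{\varepsilon_t}$.*

*Proof.* Write $H=\nabla^2f(x_t)$.

(i) For $j=t,t+1$ we have $\|u_j-u_j^\circ\|\lesssim\varepsilon_t$. Indeed, if $\varepsilon_t\le n_*/4$, then $n_j\ge n_*/4$ and the difference is at most $2\rho/n_j$. Otherwise the bound is trivial. So $g_t-g_t^\circ$ and $c_t-\bar x_t$ are $\tilde O(\rho\varepsilon_t)$.

Next, $\nabla f(\bar x_t)=\frac\rho2A_t+\tilde O(\rho^2)$. The point $\bar y=(y_t+y_{t+1})/2$ equals $c_t+\tilde O(\rho\varepsilon_t)$. Thus $\bar g_t=\nabla f(\bar y)+\tilde O(\rho^2)=\tilde O(\rho\varepsilon_t)$. The remaining bound follows from

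$$c_{t+1}-c_t=-\eta\bar g_t-\eta(g_t-g_t^\circ)+\xi_t.$$

(ii) If $\|\nabla f(x_t)\|<\rho n_*/4$, then $\varepsilon_t\ge1$ surely, and (i) suffices. Otherwise,

$$g_t-g_t^\circ=\nabla\hat f_t(y_t)-\nabla f(y_t)+\rho H(u_t-u_t^\circ)+\tilde O(\rho^3).$$

The batch gradient errors at $x_t$ and $y_t$ have conditional mean $O(\rho^{12})$, due only to replacement. The vector $u_t-u_t^\circ$ is a linear function of the error at $x_t$, with operator norm $\tilde O(1/\rho)$, plus a remainder $\tilde O(\rho^2)$. So the conditional mean of $g_t-g_t^\circ$ is $\tilde O(\rho^3)$.

(iii) Let $h=(y_t-y_{t+1})/2$. Then $h=\frac\eta2g_t^\circ+\rho u_t+\tilde O(\rho\varepsilon_t)$ and $g_t^\circ=\bar g_t+Hh+\tilde O(\rho^2)$. Therefore

$$h=\rho(I-\tfrac\eta2H)^{-1}u_t+\tilde O(\rho\varepsilon_t).$$

For a Lipschitz function φ on $[-L,L]$ and a unit vector $u_t$, diagonalizing $H$ gives $|u_t^\top\varphi(H)u_t-\varphi(\lambda(x_t))|\le\mathrm{Lip}(\varphi)\,\tau_t$. It follows that

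$$\|h\|^2=r(c_t)^2+\tilde O(\mathcal E_t),\qquad h^\top Hh=r(c_t)^2\lambda(c_t)+\tilde O(\mathcal E_t).\tag{20}$$

If $u_t=0$, then $\varepsilon_t\ge1$ and (20) is trivial.

Define $S(x)=\frac12[f(x+h)+f(x-h)]$. Then $\nabla S(\bar y)=\bar g_t$, and

$$S(x)=f(x)+\tfrac12h^\top\nabla^2f(x)h+\tilde O(\rho^3).$$

In case (C), $S$ is convex. In case (N), $\|\nabla^2S-\nabla^2f\|\le M\|h\|^2$, and Lemma 1 applies to $f$. With $z'=z+\bar y-c_t$, we obtain

$$\langle\bar g_t,c_t-z\rangle\ge S(\bar y)-S(z')-\kappa_t\|c_t-z\|^2,$$

where $\kappa_t=0$ in case (C) and $\kappa_t=C\sqrt{f(\bar y)}+C\|h\|^2$ in case (N).

The gradients of $f$ at $c_t$ and $z$ are $\tilde O(\rho)$. So shifting by $\bar y-c_t$ changes each loss by $\tilde O(\rho^2\varepsilon_t)$. Now (20) and $h^\top\nabla^2f(z)h\le\|h\|^2\lambda(z)$ give the stated inequality.

Finally, in case (N), apply Lemma 1 between $x\in\{c_t,\bar y\}$ and the point $w$ of Lemma 2:

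$$f(x)\le f(w)+\|\nabla f(x)\|\,\|x-w\|+\tilde O(\rho^3)\lesssim\rho^{2+2\omega}+\rho^2\varepsilon_t.$$

This gives the bounds on $\kappa_t$ and $f(c_t)$. ∎
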